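# Ultraconservative Online Algorithms for Arbitrary Large-Margin Decision Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an online algorithm can compete with a classifier that computes linear scores of an instance and then chooses a label by an arbitrary rule. Examples are classifiers with many prototypes per class, output codes, and all Boolean functions of halfspaces. Instances lie in a Euclidean ball of radius $R$. The classifier is charged one unit for an example unless it outputs the correct label under every change of less than $\gamma$ in each score. We introduce an *exponent* $D$, which depends only on $R/\gamma$ and the norms of the weight vectors, and is at most $R/\gamma$ times their joint Frobenius norm.

We show that the additive ultraconservative algorithms of Crammer and Singer, run with one fixed kernel, make at most $(2+\varepsilon)L+e^{O(D)}(2/\varepsilon)^{O(\beta)}$ mistakes for every $\varepsilon\in(0,1]$. Here $L$ is the total charge, and $\beta$ is $R/\gamma$ times the largest norm, taken to be at least one. A randomized variant replaces $2+\varepsilon$ by $1+\varepsilon$ in expectation. For any function of $N$ halfspaces with margin $\gamma\le1$ in the unit ball, the additive term is $(1+\gamma\sqrt N)^{O(1/\gamma^2)}(2/\varepsilon)^{O(1/\gamma)}$.

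We end with lower bounds for the class of all rules. For every list of norms that are each at least $2\gamma/R$, neither a statistical query algorithm nor a margin bound for another kernel can reduce the exponent $D$ by more than a constant factor. Under a bound on the Frobenius norm, no online algorithm can.

## 1. Introduction

Many multiclass classifiers work in two steps. A matrix $\mathbf M$ maps an instance $x$ to a vector of scores, and a decision rule turns the scores into a label. Crammer and Singer (2003) treated the case of one score per class, where the highest score wins. They proved that a whole family of *ultraconservative* algorithms makes at most $2R^2\|\mathbf M\|^2/\gamma^2$ mistakes on data separable with margin $\gamma$. Here $R$ bounds the norm of the instances and $\|\mathbf M\|$ is the Frobenius norm.

Their analysis leaves two questions. The first, which they raise in closing, concerns several prototypes per class. The second concerns non-separable data. Their stated aim is to compete with the number of errors of the best hypothesis, but their bound grows with the size of each margin violation.

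We address both questions for all decision rules at once, in the mistake bound model. Let $M_1,\dots,M_N$ be the rows of $\mathbf M$, and let $F$ map score vectors to labels. Let $L$ count the examples for which $F$ can be made to err by changing each score by less than $\gamma$. Put $b_j=R^2\|M_j\|^2/\gamma^2$ and $\beta=\max\{1,\max_j\sqrt{b_j}\}$. Define $D$ by

$$D^2=\sum_{j=1}^N b_j\,e^{-D/b_j}. \tag{1}$$

Our main result is that the algorithms of Crammer and Singer, with the kernel $1/(1-x\cdot x'/2R^2)$, make at most

$$(2+\varepsilon)L+e^{O(D)}(2/\varepsilon)^{O(\beta)} \tag{2}$$

mistakes. A single run satisfies this bound for all $\mathbf M$, $F$, $\gamma$ and $\varepsilon\in(0,1]$. The constants are absolute, so the bound does not depend on the dimension, the number of classes, or the complexity of $F$.

For fixed $\varepsilon$, and with $F$ unrestricted, the exponent is tight in the senses listed in Table 1.

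| Constraint on $R\mathbf M/\gamma$ | Exponent | Lower bound applies to |
|---|---|---|
| Frobenius norm at most $B$ | $\Theta(B)$ | all online algorithms |
| row norms have $\ell_p$ norm at most $B$, fixed $p\ge2$ | $\Theta(B^{2p/(p+2)})$ | all online algorithms |
| $N\ge B^2$ rows of norm at most $B$ | $\Theta(B^2\ln(2N/B^2))$ | all online algorithms |
| $N\le B^2$ rows of norm at most $B$ | $\Theta(B\sqrt N)$ | statistical queries, kernel margins |
| row $j$ has norm at most $\sqrt{b_j}$, all $b_j\ge4$ | $\Theta(D)$ | statistical queries, kernel margins |

Table 1: The logarithm of the cost of learning arbitrary rules, for large $B$ and $D$.

Section 3 gives examples and explains where Equation (1) comes from. Section 4 contains the main step. It shows that every rule can be smoothed into a function of small kernel norm while remaining accurate on its large-margin examples. In Section 5 we derive the bound (2), and a randomized algorithm with leading factor $1+\varepsilon$. Section 6 proves the lower bounds.

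**Related Work** In this discussion $R=1$ and halfspaces have unit normals. Aiolli and Sperduti (2005) and Wang et al. (2011) train classifiers with several prototypes per class by non-convex optimization.

The closest predecessor of our result is that of Shalev-Shwartz, Shamir and Sridharan (2011). They used the same kernel to compete with the margin errors of one halfspace in time $(1/\gamma\varepsilon)^{O(1/\gamma)}$. By (2), this much time suffices for every function of any number of scores of total squared norm one.

For $N$ halfspaces, random projection takes time exponential in $N/\gamma^2$ (Arriaga and Vempala, 2006). Composing robust polynomials (Sherstov, 2013) gives degree $O(N/\gamma)$ for an arbitrary combining function. For Lipschitz networks with $N$ first-layer units and accuracy $\varepsilon$, Chandrasekaran et al. (2025) obtain the exponent $\tilde O(N^{3/2}/\varepsilon)$ from a multivariate Jackson theorem. Our exponent is at most $\sqrt N/\gamma$.

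Chandrasekaran et al. (2024) used Gaussian smoothing to learn intersections of $N$ halfspaces from noisy data in time $N^{\mathrm{poly}(\log N/\gamma\varepsilon)}$. Their analysis was sharpened by Koehler and Wu (2025). We also smooth, and we share their idea of moving the instance into the density of the noise. Our new ingredient is a non-Gaussian noise adapted to $\mathbf M$.

On noise-free data, intersections admit faster special-purpose algorithms, such as those of Klivans and Servedio (2008) and the $N^{O(1/\gamma)}$ algorithm of Goel and Klivans (2019). The recent bounds of Alman, Patel and Servedio (2026), Patel and Vempala (2026), and arXiv:2612.42369 are exponential in a power of the dimension, and so are not comparable with ours.

Three ideas in the proof come from outside learning theory.

- Quantum algorithms estimate $N$ expectation values to accuracy $\gamma$ with $\tilde O(\sqrt N/\gamma)$ queries (Huggins et al., 2022; van Apeldoorn et al., 2023). This suggested both the rate and the device of approximating the square root of a density.
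- Newman and Shapiro (1964) built smoothing kernels from functions of small Dirichlet energy.
- Our error reduction is a simple case of an off-diagonal heat kernel estimate (Davies, 1992).

## 2. Preliminaries

The learner sees a sequence $(x^1,y^1),\dots,(x^T,y^T)$, with $x^t\in\mathbb R^n$, $\|x^t\|\le R$ and $y^t\in\{1,\dots,k\}$. It must predict each label before seeing it. Vector norms are Euclidean unless marked otherwise, and matrix norms are Frobenius. Replacing $x$ by $x/R$ and $\mathbf M$ by $R\mathbf M$, we take $R=1$ in all algorithms and proofs.

**Definition 1 (Stable example)** *A rule is a pair $(\mathbf M,F)$, where $\mathbf M\in\mathbb R^{N\times n}$ and $F:\mathbb R^N\to\{1,\dots,k\}$ is a Borel function. An example $(x,y)$ is $\gamma$-stable for the rule if $F(\mathbf Mx+z)=y$ whenever $\|z\|_\infty<\gamma$.*

We write $L$ for the number of examples in the sequence that are not $\gamma$-stable.

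**Definition 2 (Exponent)** *Let $b_j=R^2\|M_j\|^2/\gamma^2$. The exponent $D$ is the non-negative solution of Equation (1), with zero rows omitted.*

The solution is unique, because the left side of (1) increases with $D$ and the right side decreases. It can only grow when a row is lengthened or added.

A row with $b_j<1$ has $|M_j\cdot x|<\gamma$ on the whole ball. Deleting it, and fixing the corresponding input of $F$ at zero, keeps every stable example stable. If no row remains, we add an ignored row with $b_j=1$. In proving upper bounds we may therefore assume that all $b_j\ge1$, so that $\beta=\max_j\sqrt{b_j}$.

For a multi-index $\alpha\in\mathbb N^n$, define the feature

$$\Phi_\alpha(x)=\Big(\frac{|\alpha|!}{2^{|\alpha|}\,\alpha!}\Big)^{1/2}x^\alpha .$$

The multinomial theorem gives $\Phi(x)\cdot\Phi(x')=1/(1-x\cdot x'/2)$. In particular, $\|\Phi(x)\|^2\le2$ on the unit ball.

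Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^n$. The orthonormal Hermite polynomials $h_\alpha$ are defined by

$$e^{w\cdot z-\|w\|^2/2}=\sum_\alpha h_\alpha(z)\,\frac{w^\alpha}{\sqrt{\alpha!}}. \tag{3}$$

We write $\Psi_\alpha=\mathbb E[\Psi(Z)h_\alpha(Z)]$, and use four standard facts. For the first three see O'Donnell (2014, Chapters 9 and 11). The fourth is due to Prékopa (1973).

- **(G1)** If $\Psi$ is Lipschitz, then $\mathbb E\|\nabla\Psi(Z)\|^2=\sum_\alpha|\alpha|\Psi_\alpha^2$.
- **(G2)** The operator $P_s\Psi(z)=\mathbb E\,\Psi(e^{-s}z+\sqrt{1-e^{-2s}}\,Z)$ multiplies $\Psi_\alpha$ by $e^{-s|\alpha|}$. In particular, it preserves expectations.
- **(G3)** A polynomial $q$ of degree at most $\ell$ satisfies $\mathbb E\,q(Z)^4\le9^\ell(\mathbb E\,q(Z)^2)^2$.
- **(G4)** Integrating a log-concave function over some of its variables gives a log-concave function.

## 3. From One Prototype to Many

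Suppose each row of $\mathbf M$ is a prototype that belongs to some class, and $F$ returns the class of the highest score. The margin of $(x,y)$ is the best score in class $y$ minus the best score outside it. An example with margin $2\gamma$ is $\gamma$-stable. Biases can be absorbed into $F$, so Euclidean nearest-prototype classifiers are covered too.

Suppose instead that $F$ compares each score with a threshold and applies any function to the outcomes. A correctly classified example is stable if every score is at least $\gamma$ away from its threshold. This covers output codes, committee machines and decision trees with linear tests.

The next lemma evaluates $D$ in the cases of Table 1. Its proof is in Appendix A.

**Lemma 3** *Assume that all $b_j\ge1$.*

1. *$\beta/\sqrt e\le D\le R\|\mathbf M\|/\gamma$.*
2. *If all $b_j$ equal $b$, then $b\lambda\le D\le2b\lambda$, where $\lambda=\ln\big(1+\tfrac12\sqrt{N/b}\big)$.*
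3. *For $p\ge2$, we have $D^{1+p/2}\le C_p\sum_jb_j^{p/2}$, where $C_p$ depends only on $p$.*

We now outline the argument. Add random noise to $x$, and let $f_r(x)$ be the probability that the rule then outputs $r$. If the noise rarely moves any score by $\gamma$, then $f_y(x)$ is close to one on stable examples.

Gaussian noise of variance about $1/\Lambda$ makes $f$ a function of kernel norm $e^{O(\Lambda)}$. With Gaussian noise alone, however, the longest row forces $\Lambda$ to be of order $\beta^2$ or more.

We therefore use a wider Gaussian, and multiply its density by the square of a polynomial that confines all the scores. Confining score $j$ costs degree about $(b_j/\Lambda)e^{-\Lambda/b_j}$. These costs add up, however the rows are correlated. The logarithm of the kernel norm is then of order $\Lambda$ plus the total degree. Equation (1) balances these two terms.

## 4. A Kernel Representation of Decision Rules

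### 4.1 Confining the Scores

We first construct a function of small energy that is supported on an intersection of slabs.

**Lemma 4** *Let $u_1,\dots,u_N\in\mathbb R^n$ be non-zero, and put $v_j=\|u_j\|^2$. There is a Lipschitz function $\Psi$ with $\mathbb E\Psi(Z)^2=1$, which vanishes unless $|u_j\cdot z|<1/2$ for all $j$, and which satisfies*

$$\mathbb E\|\nabla\Psi(Z)\|^2\le2\pi^2\sum_jv_j\,e^{-1/(32v_j)} .$$

**Proof** Define

$$\chi(\xi)=\begin{cases}1&|\xi|\le1/4\\ \cos\big(2\pi(|\xi|-1/4)\big)&1/4\le|\xi|\le1/2\\ 0&|\xi|\ge1/2.\end{cases}$$

This function is even, log-concave and Lipschitz, and $\chi^2$ has a Lipschitz derivative. Put

$$\Psi(z)=\prod_j\chi(u_j\cdot z),\qquad \Psi^{(j)}(z)=\prod_{i\ne j}\chi(u_i\cdot z).$$

We normalize $\Psi$ at the end.

The gradient of $\Psi^2$ is bounded and Lipschitz, and $\Psi^2$ does not increase along rays from the origin. Gaussian integration by parts therefore gives

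$$\mathbb E\,\Delta(\Psi^2)(Z)=\mathbb E\,[Z\cdot\nabla(\Psi^2)(Z)]\le0. \tag{4}$$

Almost everywhere on $\{\Psi>0\}$ we have $\tfrac12\Delta(\Psi^2)=2\|\nabla\Psi\|^2+\Psi^2\Delta\ln\Psi$. Moreover, $(\ln\chi)''$ equals $-4\pi^2/\chi^2$ on the set $J=\{1/4<|\xi|<1/2\}$, and vanishes for $|\xi|<1/4$. Hence

$$\tfrac12\Delta(\Psi^2)=2\|\nabla\Psi\|^2-4\pi^2\sum_jv_j\,\mathbf 1[u_j\cdot z\in J]\,\Psi^{(j)}(z)^2 .$$

This identity also holds almost everywhere on $\{\Psi=0\}$, where both sides vanish. Combining it with (4), we get

$$\mathbb E\|\nabla\Psi\|^2\le2\pi^2\sum_jv_j\int_J\omega_j(\xi)\varphi_j(\xi)\,d\xi. \tag{5}$$

Here $\varphi_j$ is the density of $u_j\cdot Z$, and $\omega_j(\xi)=\mathbb E[\Psi^{(j)}(Z)^2\mid u_j\cdot Z=\xi]$.

The function $\omega_j$ is even, and it is log-concave by (G4). It is therefore non-increasing for $\xi\ge0$. For such $\xi$ we also have $\varphi_j(\xi+1/4)\le e^{-1/(32v_j)}\varphi_j(\xi)$. Shifting each half of $J$ by $1/4$ toward the origin yields

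$$\int_J\omega_j\varphi_j\le e^{-1/(32v_j)}\int_{-1/4}^{1/4}\omega_j\varphi_j\le e^{-1/(32v_j)}\,\mathbb E\Psi^2 .$$

The last step uses $\chi=1$ on $[-1/4,1/4]$. Substituting into (5) and dividing by $\mathbb E\Psi^2>0$ completes the proof. ■

We next replace $\Psi$ by a polynomial. Applying $P_s$ before truncating makes the error exponentially small.

**Lemma 5** *Let $\Lambda\ge D$ and $\sigma^2=1/(32\Lambda)$. There is a polynomial $q$ of degree at most $4\Lambda$ such that $\mathbb E\,q(Z)^2=1$ and*

$$\mathbb E\big[q(Z)^2\,\mathbf 1[\|\sigma\mathbf MZ\|_\infty\ge\gamma]\big]\le4e^{-\Lambda/\beta}.$$

**Proof** Put $\zeta=e^{-\Lambda/\beta}$. If $\zeta\ge1/4$ we may take $q=1$, so assume $\zeta<1/4$.

Apply Lemma 4 to $u_j=\sigma M_j/\gamma$, for which $v_j=b_j/(32\Lambda)$. By (G1), Equation (1) and $\Lambda\ge D$,

$$\sum_\alpha|\alpha|\Psi_\alpha^2\le\frac{\pi^2}{16\Lambda}\sum_jb_je^{-\Lambda/b_j}\le\frac{\pi^2D^2}{16\Lambda}\le\Lambda .$$

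Let $s=1/(4\beta)$ and $\Psi'=P_s\Psi$. Since $\sum_\alpha\Psi_\alpha^2=1$, (G2) and Jensen's inequality give

$$\mathbb E\,\Psi'(Z)^2=\sum_\alpha e^{-2s|\alpha|}\Psi_\alpha^2\ge e^{-2s\Lambda}=\zeta^{1/2}. \tag{6}$$

Let $q_0$ consist of the Hermite terms of $\Psi'$ of degree at most $4\Lambda$. Then

$$\mathbb E\,(\Psi'(Z)-q_0(Z))^2\le e^{-8s\Lambda}=\zeta^2. \tag{7}$$

Let $O$ be the set of $z$ with $|u_j\cdot z|\ge1$ for some $j$. Fix $z\in O$ and such an index $j$, and put $Y=e^{-s}z+\sqrt{1-e^{-2s}}\,Z$. The variable $u_j\cdot Y$ is Gaussian. Its mean has absolute value at least $e^{-1/4}>3/4$, and its variance is at most $2sv_j\le\beta/(64\Lambda)$. Therefore

$$\Pr[\Psi(Y)\ne0]\le\Pr[|u_j\cdot Y|<1/2]\le\exp\Big(-\frac{(1/4)^2}{2\beta/(64\Lambda)}\Big)=\zeta^2 .$$

By the Cauchy–Schwarz inequality, $\Psi'(z)^2\le\zeta^2P_s(\Psi^2)(z)$. This holds at every $z\in O$, so no union bound over $j$ is needed. Integrating over $O$, we obtain

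$$\mathbb E\big[\Psi'(Z)^2\,\mathbf 1[Z\in O]\big]\le\zeta^2. \tag{8}$$

Equations (7) and (8) and the triangle inequality give $\mathbb E[q_0(Z)^2\mathbf 1[Z\in O]]\le4\zeta^2$. Equations (6) and (7) and orthogonality give $\mathbb E\,q_0(Z)^2\ge\zeta^{1/2}-\zeta^2\ge\zeta$. The polynomial $q=q_0/(\mathbb E\,q_0^2)^{1/2}$ has the required properties. ■

### 4.2 The Norm of a Smoothed Rule

The following lemma bounds the kernel norm of any bounded function after smoothing. Its proof is a computation with Hermite coefficients and is given in Appendix A.

**Lemma 6** *Let $G:\mathbb R^n\to\mathbb R^k$ be a Borel function with $\|G(x)\|\le1$ for all $x$. Let $\sigma>0$, and let $q$ be a polynomial of degree at most $\ell$ with $\mathbb E\,q(Z)^2=1$. There is a matrix $\mathbf U$ with $k$ rows and $\|\mathbf U\|^2\le36^\ell e^{4/\sigma^2}$ such that*

$$\mathbf U\Phi(x)=\mathbb E\big[G(x+\sigma Z)\,q(Z)^2\big]\qquad\text{for all }\|x\|\le1 .$$

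Together, the last two lemmas give the representation we need.

**Theorem 7** *Let $(\mathbf M,F)$ be any rule, let $\gamma>0$ and $\delta\in(0,1)$, and put $\Lambda=\max\{D,\beta\ln(4/\delta)\}$. There is a matrix $\mathbf U$ with $\|\mathbf U\|^2\le e^{143\Lambda}$ such that $f(x)=\mathbf U\Phi(x)$ has two properties.*

1. *$f(x)$ is a probability vector for every $x$ in the unit ball.*
2. *$f_y(x)\ge1-\delta$ for every $\gamma$-stable example $(x,y)$.*

**Proof** Take $\sigma$ and $q$ from Lemma 5. Let $G(x)$ be the standard basis vector indexed by $F(\mathbf Mx)$. Lemma 6 gives a matrix $\mathbf U$ with

$$\|\mathbf U\|^2\le36^{4\Lambda}e^{128\Lambda}\le e^{143\Lambda}.$$

The product of $q^2$ and the Gaussian density is a probability density. Hence $f(x)$ is the distribution of the label $F(\mathbf Mx+\sigma\mathbf Mz)$ when $z$ is drawn from this density. For a stable example, the label is $y$ unless $\|\sigma\mathbf Mz\|_\infty\ge\gamma$. That event has probability at most $4e^{-\Lambda/\beta}\le\delta$. ■

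## 5. Two Additive Algorithms

Neither algorithm in this section computes $q$ or $\mathbf U$, which appear only in the analysis. Both store one prototype per class, as a combination of past feature vectors. After $m$ updates, their scores can be computed with $O(m(n+k))$ arithmetic operations. For $\varepsilon\in(0,1]$ we write

$$\Lambda_\varepsilon=\max\{D,\ \beta\ln(36/\varepsilon)\}.$$

### 5.1 The Ultraconservative Family

Figure 1 shows the additive family of Crammer and Singer (2003) in the feature space of $\Phi$.

> **Initialize:** $\mathbf W=0$.
>
> **Loop:** for $t=1,\dots,T$
> - Compute $s=\mathbf W\Phi(x^t)$ and predict a label of highest score.
> - On receiving $y=y^t$, form $E=\{r\ne y:s_r\ge s_y\}$.
> - If $E$ is non-empty, pick any $\tau\in\mathbb R^k$ with $\tau_y=1$, $\tau_r\le0$ on $E$, $\tau_r=0$ elsewhere, and $\sum_r\tau_r=0$. Add $\tau\,\Phi(x^t)^\top$ to $\mathbf W$.

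Figure 1: The additive ultraconservative algorithms with a fixed kernel.

**Theorem 8** *Run any algorithm from Figure 1 on any sequence of examples in the unit ball. For every rule, every $\gamma>0$ and every $\varepsilon\in(0,1]$, the number of updates, and hence the number of mistakes, is at most*

$$(2+\varepsilon)L+e^{144\Lambda_\varepsilon}.$$

**Proof** Take $\mathbf U$ and $f$ from Theorem 7 with $\delta=\varepsilon/9$, and let $m$ be the number of updates.

At each update $\tau\cdot s\le0$ and $\|\tau\|^2\le2$. So $\|\mathbf W\|^2$ grows by at most $2\|\Phi(x^t)\|^2\le4$, and at the end $\|\mathbf W\|\le2\sqrt m$.

The inner product $\mathbf W\cdot\mathbf U$ changes by $\tau\cdot f(x^t)$. This is at least $1-2\delta$ on a stable example and at least $-1$ on any example. Thus

$$(1-2\delta)m-2L\le\mathbf W\cdot\mathbf U\le2\sqrt m\,\|\mathbf U\|\le\delta m+\|\mathbf U\|^2/\delta .$$

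Since $1/(1-3\delta)\le1+\varepsilon/2$, we obtain $m\le(2+\varepsilon)L+(14/\varepsilon)\|\mathbf U\|^2$. Finally, $14/\varepsilon\le e^{\Lambda_\varepsilon}$. ■

No deterministic algorithm can have a leading factor below $2$. An adversary may repeat one instance and always contradict the prediction, while one of two constant rules errs at most half the time.

### 5.2 A Randomized Version

The algorithm of Figure 2 predicts from the projection of its scores onto the simplex (Martins and Astudillo, 2016). Its update is a subgradient step on the adversarial zero-one loss of Fathony et al. (2016). It is not conservative, since it may update after a correct prediction.

> **Initialize:** Fix $\varepsilon\in(0,1]$. Set $\eta=\varepsilon/8$ and $\mathbf W=0$.
>
> **Loop:** for $t=1,\dots,T$
> - Compute $s=\mathbf W\Phi(x^t)$, and find $\theta$ with $\sum_r[s_r-\theta]_+=1$.
> - Predict label $r$ with probability $[s_r-\theta]_+$. Let $S=\{r:s_r>\theta\}$.
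> - On receiving $y=y^t$, set $\tau=\mathbf 1_{\{y\}}-\mathbf 1_S/|S|$. Add $\eta\,\tau\,\Phi(x^t)^\top$ to $\mathbf W$.

Figure 2: A randomized additive algorithm.

**Theorem 9** *Fix a sequence of examples in the unit ball. For every rule and every $\gamma>0$, the expected number of mistakes of the algorithm in Figure 2 is at most*

$$(1+\varepsilon)L+e^{144\Lambda_\varepsilon}.$$

**Proof** The matrices $\mathbf W$ do not depend on the random predictions. On a given round put $a=1/|S|$ and $w=|S\setminus\{y\}|/|S|$. Considering the cases $y\in S$ and $y\notin S$ shows that $1-a\le w$ and $\|\tau\|^2\le2w$.

The mean of $s_r$ over $S$ is $\theta+a$, so $\tau\cdot s=s_y-\theta-a$. The probability of a mistake is therefore

$$1-[s_y-\theta]_+\le1-a-\tau\cdot s. \tag{9}$$

Take $\mathbf U$ and $f$ from Theorem 7 with $\delta=\varepsilon/9$. Put $c=(1+2\eta)/(1-2\delta)$. Expanding the change in $\|\mathbf W-c\mathbf U\|^2$ and summing over the rounds gives

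$$\sum_t\tau^t\cdot\big(cf(x^t)-s^t\big)\le\frac{c^2\|\mathbf U\|^2}{2\eta}+2\eta\sum_tw^t .$$

Together with (9), this bounds the expected number of mistakes by

$$\frac{c^2\|\mathbf U\|^2}{2\eta}+\sum_t\big(1-a^t-c\,\tau^t\cdot f(x^t)+2\eta w^t\big).$$

On a stable example, $\tau\cdot f=a\sum_{r\in S\setminus\{y\}}(f_y-f_r)\ge(1-2\delta)w$. The summand is then at most $w-(1+2\eta)w+2\eta w=0$.

On any example $\tau\cdot f\ge-a$, so the summand is at most $1+(c-1)a+2\eta\le c+2\eta$.

For $\varepsilon\le1$ we have $c\le(1+\varepsilon/4)(1+2\varepsilon/7)\le1+0.61\varepsilon$. Hence $c+2\eta\le1+\varepsilon$ and $c^2/(2\eta)\le14/\varepsilon\le e^{\Lambda_\varepsilon}$. ■

### 5.3 Consequences

Lemma 3 and the examples of Section 3 give the following bounds.

**Corollary 10** *Let the instances lie in the unit ball, and let $\gamma\le1$.*

1. *Take a classifier with any number of prototypes per class and $\|\mathbf M\|\le1$. Let $L$ count the examples whose margin is below $\gamma$. Then Theorems 8 and 9 hold with additive term $(36/\varepsilon)^{288/\gamma}$.*
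2. *Take any function of $N$ halfspaces. Let $L$ count the examples that it misclassifies or that lie at distance less than $\gamma$ from one of the hyperplanes. Then both theorems hold with additive term*
$$(1+\gamma\sqrt N)^{288/\gamma^2}\,(36/\varepsilon)^{144/\gamma}.$$

The bounds also apply to batch learning. Suppose the examples are independent and identically distributed, and each is unstable with probability $\rho$. Run Figure 2 for $T=\lceil e^{144\Lambda_\varepsilon}/\varepsilon\rceil$ rounds, and output the randomized predictor of a uniformly chosen round. Taking expectations in Theorem 9 shows that its expected error is at most $\rho+2\varepsilon$. For a fixed margin, every function of $N$ halfspaces is thus learned from arbitrarily noisy data in time polynomial in $N$, $n$, $k$ and $1/\varepsilon$.

For intersections, Chandrasekaran et al. (2024) use a slightly more permissive margin. They require only that the Euclidean ball of radius $\gamma$ around $x$ be classified correctly. This case follows from Lemma 6 with $q=1$ and $\sigma^2=\gamma^2/(2\ln(N/\delta))$. The noise crosses a given hyperplane at distance at least $\gamma$ with probability at most $\delta/N$. For a positive example we apply this to the $N$ facets. For a negative example we apply it to one hyperplane that separates the ball from the intersection.

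Both properties in Theorem 7 then hold for these examples, with $\|\mathbf U\|^2\le(N/\delta)^{8/\gamma^2}$. The running time for their benchmark is therefore $\mathrm{poly}(n)\,(2N/\varepsilon)^{O(1/\gamma^2)}$.

## 6. Lower Bounds

The lower bounds in Theorems 11 and 13 use two classes and no noise. They rest on one observation. Suppose a finite set of examples is such that any two with different labels differ by at least $2\gamma$ in some score. Then the open cubes of radius $\gamma$ around differently labeled score vectors are disjoint. Hence some $F$ makes all the examples $\gamma$-stable.

### 6.1 Every List of Norms

**Theorem 11** *Let $b_1,\dots,b_N\ge4$, let $D$ solve Equation (1), and put $d=\lfloor D/20\rfloor$. In some dimension there are distinct instances $x_v$ in the unit ball, indexed by $v\in\{-1,1\}^d$, with the following property. For every $S\subseteq\{1,\dots,d\}$, there is a rule with $\|M_j\|^2\le\gamma^2b_j$ for all $j$ under which all the examples $(x_v,\prod_{i\in S}v_i)$ are $\gamma$-stable.*

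**Proof** Assume $d\ge1$, since otherwise the claim is trivial. At least half of the sum in (1) comes either from the indices with $b_j\ge D$ or from those with $b_j<D$.

In the first case, $\sum_{b_j\ge D}b_j\ge D^2/2$. Take $x_v=v/\sqrt d$. For each such index put $n_j=\lfloor b_j/d\rfloor\ge b_j/(2d)$. Then $\sum n_j\ge D^2/(4d)\ge d$. So $S$ can be split into disjoint, possibly empty, blocks $S_j$ with $|S_j|\le n_j$.

Set $M_j=\gamma\sqrt d\,\mathbf 1_{S_j}$ for these indices, and let the other rows be zero. Then $\|M_j\|^2\le\gamma^2b_j$, and the $j$th score is $\gamma\sum_{i\in S_j}v_i$. Two instances with different labels have different products over some block. Their scores for that block differ by at least $2\gamma$.

In the second case, put $c_j=D/b_j$ for the indices with $b_j<D$. Then $1<c_j\le D/4$ and $\sum e^{-c_j}\ge D/2$. For integers $i\ge2$ let $I_i=\{j:i-1<c_j\le i\}$. We have

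$$\sum_{i\ge2}|I_i|\,e^{-(i-1)}\ge\frac D2=\frac D2\sum_{i\ge2}2^{-(i-1)} .$$

So some $i$ satisfies $|I_i|\ge(D/2)(e/2)^{i-1}$. Let $c$ be the largest $c_j$ in this group, and put $m=\lfloor D/(4c)\rfloor$. Then $m\ge1$ and $m\ge D/(8i)$.

Work in $\mathbb R^N$, with standard basis $e_1,\dots,e_N$, and set $M_j=\gamma\sqrt{b_j}\,e_j$. For each $A\subseteq I_i$ of size $m$, take the instance $\sum_{j\in A}2e_j/\sqrt{b_j}$. Its squared norm is at most $4mc/D\le1$, and its score vector is $2\gamma\mathbf 1_A$. Any two of these instances differ by $2\gamma$ in some score, so every labeling of them is stable for some $F$. Their number is

$$\binom{|I_i|}{m}\ge\big(2c\,(e/2)^{i-1}\big)^m\ge(e/2)^{im}\ge(e/2)^{D/8}\ge2^{D/20}.$$

Any $2^d$ of them can serve as the $x_v$. ■

**Corollary 12** *Consider the $2^d$ problems of Theorem 11, with $v$ uniformly distributed.*

1. *A statistical query algorithm that reaches error $1/4$ on each of them uses $2^{\Omega(D)}$ queries or tolerance $2^{-\Omega(D)}$.*
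2. *For every feature map of norm at most one, there is one of these problems on which no prototype matrix of unit norm has margin above $2^{(1-d)/2}$.*

**Proof** The first claim is the statistical query lower bound for parities on $d$ bits (Kearns, 1998; Blum et al., 1994).

The second is a standard spectral argument (compare Forster et al., 2003). Given a feature map $\Phi'$, put $g_S=\mathbb E_v[\Phi'(x_v)\prod_{i\in S}v_i]$. Parseval's identity gives $\sum_S\|g_S\|^2\le1$, so some $S$ has $\|g_S\|\le2^{-d/2}$. For prototypes $W_1,W_2$ of total squared norm one, the average margin on this problem is $(W_1-W_2)\cdot g_S\le\sqrt2\,\|g_S\|$. ■

Thus, whatever the kernel, the separable bound of Crammer and Singer is at least $2^d$ on one of these problems.

### 6.2 Bounds for All Algorithms

**Theorem 13** *Let $B\ge2$. Every online algorithm, even a randomized one with unlimited computation, makes at least $V/2$ mistakes in expectation on some sequence in the unit ball with $L=0$, in each of the following cases.*

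1. *The rules satisfy $(\sum_j\|M_j\|^p)^{1/p}\le B\gamma$ for a given $p\ge2$, and $V=2^{\lfloor B^{2p/(p+2)}\rfloor}$.*
2. *The rules have $N\ge B^2$ rows of norm at most $B\gamma$, and $V=(4N/B^2)^{B^2/8}$.*

**Proof** For the first case, put $N=\lfloor B^{2p/(p+2)}\rfloor$ and $\mathbf M=\gamma\sqrt N\,\mathbf I$. The constraint holds because $N^{1/2+1/p}\le B$. The $2^N$ instances in $\{\pm1/\sqrt N\}^N$ have distinct score vectors in $\{\pm\gamma\}^N$.

For the second case, put $\mathbf M=B\gamma\,\mathbf I$ and $m=\lfloor B^2/4\rfloor\ge B^2/8$. The instances $(2/B)\mathbf 1_A$ with $|A|=m$ lie in the unit ball and have distinct score vectors in $\{0,2\gamma\}^N$. There are $\binom Nm\ge V$ of them.

In both cases every labeling is stable for some $F$. Present each instance once, with an independent uniform label. Any algorithm errs on half of them in expectation. ■

The rules in this proof are Boolean functions of halfspaces. So for $N\ge\gamma^{-2}$ and $\gamma\le1/2$, the dependence on $N$ and $\gamma$ in part 2 of Corollary 10 is optimal up to a constant factor in the exponent.

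On noisy data, part 1 of that corollary is nearly optimal for statistical query algorithms, even with one prototype per class. This follows from an argument of Kalai et al. (2008). On $\{\pm1/\sqrt n\}^n$, the majority of an odd set of coordinates has margin at least $\gamma=1/n$. Up to sign, it agrees with the parity of that set with probability $1/2+\Omega(\sqrt\gamma)$. Competing with it to accuracy $c\sqrt\gamma$, for a small constant $c$, therefore weakly learns parities and costs $2^{\Omega(1/\gamma)}$. At that accuracy our upper bound is $2^{O(\gamma^{-1}\log(1/\gamma))}$.

## 7. Summary

We showed that one kernel lets the ultraconservative algorithms compete with the number of margin errors of any rule applied to linear scores. The cost is governed by the exponent of Equation (1). Under a Frobenius constraint this exponent is at most the square root of the Perceptron bound, however many prototypes there are and however they are combined. For the class of all rules it is tight up to a constant factor, in the senses listed in Table 1.

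The results have limits. The learners work in feature space and do not recover the competitor's prototypes. Our constants are far too large to be of numerical use, and we do not claim that the dependence on $\varepsilon$ is optimal. The matching lower bounds range over all functions $F$, and a particular rule can be easier to learn. In particular, we have not determined the best running time for the highest-score rule with several prototypes per class on noise-free data. It also remains open whether a matching pair of bounds holds for every fixed matrix $\mathbf M$, taking into account the angles between its rows.

## Appendix A. Technical Proofs

**Proof of Lemma 3:**
Dropping the exponentials in (1) gives $D^2\le\sum_jb_j=R^2\|\mathbf M\|^2/\gamma^2$. If $D\ge\beta^2$, then $D\ge\beta$. Otherwise the longest row alone gives $D^2\ge\beta^2/e$. This proves part 1.

For part 2, write $D=2bw$. Equation (1) becomes $we^w=\tfrac12\sqrt{N/b}$. Since $e^w-1\le we^w\le e^{2w}-1$, we get $\lambda/2\le w\le\lambda$.

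For part 3, let $C_p=\sup_{u>0}u^{p/2-1}e^{-u}$. Then $b_je^{-D/b_j}\le C_p\,b_j^{p/2}D^{1-p/2}$. Summing over $j$ and using (1) gives the claim. ■

**Proof of Lemma 6:**
Put $\tilde G(z)=G(\sigma z)$. Its Hermite coefficients $G_\mu\in\mathbb R^k$ satisfy $\sum_\mu\|G_\mu\|^2\le1$. By a Gaussian change of measure and (3),

$$\Gamma(u):=\mathbb E\,\tilde G(u+Z)=\mathbb E\big[\tilde G(Z)e^{u\cdot Z-\|u\|^2/2}\big]=\sum_\mu G_\mu\frac{u^\mu}{\sqrt{\mu!}} .$$

The series converges absolutely for every $u$, by the Cauchy–Schwarz inequality. The same computation for the shifted function gives

$$\Gamma(u+w)=\sum_\nu\mathbb E\big[\tilde G(u+Z)h_\nu(Z)\big]\frac{w^\nu}{\sqrt{\nu!}} .$$

Write $\binom\mu\alpha=\prod_i\binom{\mu_i}{\alpha_i}$. Comparing the coefficients of $w^\nu$ in the two expressions for $\Gamma(u+w)$, we find

$$\mathbb E\big[\tilde G(u+Z)h_\nu(Z)\big]=\sum_\alpha\binom{\alpha+\nu}{\alpha}^{1/2}G_{\alpha+\nu}\,\frac{u^\alpha}{\sqrt{\alpha!}} .$$

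Expand $q^2=\sum_{|\nu|\le2\ell}c_\nu h_\nu$. By (G3), $\sum_\nu c_\nu^2\le9^\ell$. Setting $u=x/\sigma$ yields

$$\mathbb E\big[G(x+\sigma Z)q(Z)^2\big]=\sum_\alpha A_\alpha\frac{x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}},\qquad A_\alpha=\sum_{|\nu|\le2\ell}c_\nu\binom{\alpha+\nu}{\alpha}^{1/2}G_{\alpha+\nu}.$$

Apply the Cauchy–Schwarz inequality to each $A_\alpha$, and sum over $|\alpha|=i$. Vandermonde's identity $\sum_{|\alpha|=i}\binom\mu\alpha=\binom{|\mu|}i$ gives

$$\sum_{|\alpha|=i}\|A_\alpha\|^2\le9^\ell\sum_{i\le|\mu|\le i+2\ell}\binom{|\mu|}{i}\|G_\mu\|^2\le9^\ell\,2^{i+2\ell}=36^\ell\,2^i .$$

For $|\alpha|=i$, let column $\alpha$ of $\mathbf U$ be $\big(2^i/(\sigma^{2i}\,i!)\big)^{1/2}A_\alpha$. Then $\mathbf U\Phi(x)$ is the series above, and

$$\|\mathbf U\|^2\le36^\ell\sum_{i\ge0}\frac{(4/\sigma^2)^i}{i!}=36^\ell e^{4/\sigma^2}.$$

■
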